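# Two Sweeps Suffice for Decentralized AUPRC Maximization at Any Class Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much communication a network of devices needs to maximize the Area Under the Precision-Recall Curve (AUPRC). Known decentralized methods spend $\mathrm{poly}(1/\epsilon)$ rounds to reach a stationary point of a smoothed objective. We prove that the exact AUPRC of the pooled data can be brought within $\epsilon$ of the global optimum of any finite model class by passing one message through the network twice. The message holds one counter and $\tilde O(D/\epsilon^2)$ examples, where $D$ is the model size in bits. This bound does not depend on the number of devices, the amount of data, its partition, or the imbalance ratio $\kappa$. The output is a randomized ensemble, and local computation is unrestricted. A companion method uses $O(\log(\kappa/\epsilon))$ aggregation steps and is efficient given a weighted classification oracle.

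Both the second sweep and the departure from a single model are necessary. For linear scorers in dimension $O(\log\kappa)$, one sweep requires $\Omega(\kappa)$ bits. Returning a single linear model requires $\Omega(\kappa^{c})$ bits in any number of rounds, where $c\to1$ as $\epsilon\to0$.

## 1 Introduction

Fraud detection, medical screening and click prediction produce data in which negatives outnumber positives by a large factor $\kappa$. Such data is often spread over many devices, and AUPRC is a standard measure of how well a model ranks it.

Gao, Duan, Zhang and Wu [7] studied AUPRC maximization on a peer-to-peer network. With periodic communication, they reduced the number of rounds from $O(\epsilon^{-4})$ to $O(\epsilon^{-4+4\alpha})$ for $\alpha<1/4$. Their result leaves three gaps. First, the objective averages local scores, so it never compares examples on different devices. Second, ranks are replaced by a smooth surrogate. Third, the guarantee concerns the gradient norm and says nothing about the AUPRC attained.

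It is not clear that these gaps can be closed cheaply. A $1/\kappa$ fraction of the negatives can change the AUPRC by a constant, and a uniform sample of size $o(\kappa)$ misses that fraction. General distributed learning does not resolve this, because excess classification error $1/\kappa$ can require $\tilde\Omega(\kappa)$ transmitted examples [12].

We show that imbalance nevertheless need not increase communication. Our contributions are as follows, and Table 1 compares them with earlier work.

- We give an oracle-efficient method that comes within $\epsilon$ of the best exact pooled AUPRC, with communication polylogarithmic in $\kappa$ (Theorem 4.1).
- As our main result, we obtain the same guarantee in two sweeps, with a message whose number of examples is independent of $\kappa$ and of the network size (Theorem 4.2).
- We prove that the cost rises exponentially if only one sweep is allowed, or if the output must be a single model (Theorem 4.3).

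| Method | Objective | Guarantee | Rounds | Message |
|---|---|---|---|---|
| CE-DSCGDM [7] | local, smoothed | stationary | $O(\epsilon^{-4+4\alpha})$ | one model |
| SLATE-M [19] | local, smoothed | stationary | $\mathrm{poly}(1/\epsilon)$ | model and gradient |
| FeDXL [9] | pooled, smoothed | stationary | $\mathrm{poly}(1/\epsilon)$, with server | model, gradient, scores |
| Algorithm 1 | pooled, exact | global | $O(\Delta\log(\kappa/\epsilon))$ | $\tilde O(D/\epsilon^2)\,\mathrm{polylog}\,\kappa$ items |
| Algorithm 2 | pooled, exact | global | fewer than $4K$ | $\tilde O(D/\epsilon^2)$ items |

Table 1: Results for $K$ devices on a graph of diameter $\Delta$. In the first three rows, $\epsilon$ bounds a gradient norm. In the last two, it bounds the AUPRC gap.

## 2 Related Works

### 2.1 AUPRC Maximization

**Single machine.** Qi et al. [16] cast smoothed average precision as a compositional problem. Wang et al. [18] improved the convergence rate with momentum.

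**Several machines.** The methods in [7, 19] optimize an average of local surrogates. FeDXL [9] accounts for pairs on different machines through a server, and gossip methods for pairwise objectives such as AUROC are analyzed in [4]. None of these works bounds the gap to the best exact AUPRC.

### 2.2 Communication-Efficient Learning

**Classification.** Distributed boosting learns realizable classes with little communication [1, 5]. Under noise, it gives a constant-factor approximation [2], or communication proportional to the optimal number of errors [6]. These protocols use logarithmically many passes or more, as does the sequential learner in [3]. Kane et al. [12] showed that constant-round learning of half-planes costs a power of the inverse error. They also separated proper from improper learning through set disjointness, and Theorem 4.3(b) follows that strategy.

**Techniques.** Removing negatives in stages goes back to detection cascades [17]. Algorithm 2 builds on weighted majority [14] and on the asymmetric treatment of mistakes in [10]. Our final ranking step adapts the game-based ensembling used for omniprediction [8, 15]. The main new ingredient is a filter that removes the imbalance in one pass over arbitrarily ordered negatives, without assuming that any model fits the data.

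## 3 Preliminaries

### 3.1 Exact AUPRC of the Pooled Data

The pooled data has $m\ge1$ positive and $\kappa m$ negative examples in a feature space $\mathcal A$, with $\kappa\ge1$. Repeated features and conflicting labels are allowed. Identifying sets with their indicators, write

$$P(f)=\frac1m\sum_{a\text{ positive}}f(a),\qquad N(f)=\frac1m\sum_{a\text{ negative}}f(a),\qquad \mathrm{prec}(f)=\frac{P(f)}{P(f)+N(f)}.$$

A scorer $g$ gives each $a$ a possibly random score. Let $f_t(a)=\Pr(g(a)\ge t)$, and let $T$ be the score of a uniformly random positive. The AUPRC of $g$ is

$$\mathrm{AP}(g)=\mathbb E\,[\mathrm{prec}(f_T)].$$

For deterministic $g$, this is the usual average precision. Since $P(f_t)=\Pr(T\ge t)$,

$$\Pr\big(P(f_T)\le y\big)\le y\quad(0\le y\le1),\qquad\text{with equality if $T$ has no atoms.}\tag{3.1}$$

Given models $h(x;\cdot)$, let $\mathcal C$ consist of $\emptyset$ and all sets $\{a:h(x;a)\ge t\}$. Define

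$$\Pi(r)=\max\{\mathrm{prec}(C):C\in\mathcal C,\ P(C)\ge r\},\qquad \mathrm{OPT}=\int_0^1\Pi(r)\,dr,$$

where an empty maximum is $0$. The function $\Pi$ is nonincreasing, so (3.1) gives $\mathrm{OPT}\ge\max_x\mathrm{AP}(h(x;\cdot))$. We compete with OPT, which may use a different model at each recall.

### 3.2 Problem Setup

**Assumption 1.** *The family $\mathcal C$ is known to all devices, and $\ln|\mathcal C|\le D$ with $D\ge1$.*

If a parameter vector and a score together take $D_0$ bits, then $D=O(D_0)$. For a class of VC dimension $d$ on $b$-bit features, Sauer's lemma gives $D=O(db)$.

**Assumption 2.** *The data is split arbitrarily among $K$ devices, which form a known connected graph of diameter $\Delta$.*

In one round, neighbors may exchange messages. An *item* is an example with a short tag, the index of a set in $\mathcal C$, or a counter. The failure probability is $\delta$, and $\tilde O$ hides only powers of $\log(D/(\epsilon\delta))$.

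Number the devices in depth-first order along a spanning tree. In a *sweep*, one message, called the token, visits devices $1,\dots,K$, and each device consults its data once. Two sweeps take fewer than $4K$ rounds and use each link at most four times.

Independent uniform samples can be collected along a sweep or up a tree. To merge two samples, fill each slot from one of them with probability proportional to the size of its population. A *Poisson sample with intensity $\rho N$* contains each negative $a$ independently $\mathrm{Poisson}(\rho(a)/m)$ times. The same convention applies to $P$.

## 4 Decentralized AUPRC Maximization by Screening

### 4.1 From Screens to a Ranking

For a price $\lambda>0$ on false positives, let $V_\lambda(f)=P(f)-\lambda N(f)$. Given $\epsilon\le1/2$, choose $\xi\in(0,1)$ with $\xi\ln(e/\xi)=\epsilon$, and put $\zeta=\xi/9$. Thus $\zeta=\Theta(\epsilon/\log(1/\epsilon))$.

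**Definition.** A function $R:\mathcal A\to[0,1]$ with support $A=\{R>0\}$ is a *$(\mu,\Lambda)$-screen* if

$$\mu N(A)\le\Lambda\qquad\text{and}\qquad V_\mu\big(1_C(1-R)\big)\le\zeta\quad\text{for all }C\in\mathcal C.$$

A screen leaves few negatives, and applying it costs every classifier at most $\zeta$. The second condition remains true at all prices above $\mu$.

Let $\lambda_j=\zeta^2(1+\zeta)^{j-1}$ for $1\le j\le J$, where $J$ is the first index with $\lambda_J\ge1/\zeta$. Write $V_j=V_{\lambda_j}$ and $V_j^*=\max_{C\in\mathcal C}V_j(C)\ge0$. Round each price down to a power of two, $\mu_j=2^{\lfloor\log_2\lambda_j\rfloor}$. The set $\mathcal M$ of rounded prices has size $O(\log(1/\zeta))$. Put $\delta_0=\delta/(|\mathcal M|+1)$.

Both of our methods build a $(\mu,\Lambda)$-screen $R_\mu$, with support $A_\mu$, for each $\mu\in\mathcal M$. Given these screens, set

$$\rho=\sum_{\mu\in\mathcal M}2\mu1_{A_\mu},\qquad c_j=\min\{1,\rho/\lambda_j\},$$

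$$B=\big\lceil6\Lambda|\mathcal M|+\log_2(1/\zeta)\big\rceil,\qquad s=\big\lceil2(B+1)^2(D+\ln(3J/\delta_0))/\zeta^2\big\rceil.$$

A *batch* consists of a uniform positive $p$ and an independent Poisson sample $E$ with intensity $\rho N$. If $|E|>B$, we replace $E$ by $\emptyset$. The batch defines the estimate

$$\hat V_j(f)=f(p)-\lambda_j\sum_{z\in E}f(z)/\rho(z).$$

**Procedure Rank** (input: the screens and $2s$ independent batches)

1. For each $j$, choose $S_j\in\{1_CR_{\mu_j}:C\in\mathcal C\}$ to maximize the average of $\hat V_j$ over the first $s$ batches.
2. Start with uniform weights $v$ on $\{1,\dots,J\}$. For each remaining batch $u=1,\dots,s$, define pointwise
$$f_j^u=\min\Big\{c_j,\ \frac1{v_j}\Big(\sum_iv_iS_i-\sum_{i<j}v_ic_i\Big)_+\Big\}.$$
Compute $y_j^u=\hat V_j(S_j)-\hat V_j(f_j^u)$ on that batch. Multiply $v_j$ by $e^{\eta y_j^u}$, where $\eta=\zeta/(B+1)^2$, and normalize.
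3. Set $f_j=\frac1s\sum_uf_j^u$, $f_0=1$ and $f_{J+1}=0$, and interpolate linearly in the index. Output the scorer with $\Pr(g(a)\ge t)=f_t(a)$.

### 4.2 Oracle-Efficient Screening

Algorithm 1 halves the surviving negatives at each stage. It searches $\mathcal C$ only through a *weighted classification oracle*, which maximizes $\sum_i\omega_i1_C(a_i)$ for given examples and signed weights. Its parameters are

$$H=\lceil\log_2(2\kappa/\zeta)\rceil,\qquad\beta=\frac{\zeta}{19H},\qquad s_0=\Big\lceil\frac8\beta\Big(D(1+1/\beta)+\ln\frac{8H}{\delta_0}\Big)\Big\rceil.$$

**Algorithm 1** (all $\mu\in\mathcal M$ are processed in parallel on a breadth-first tree)

1. Count the examples of each class and set $A=\mathcal A$.
2. While $\mu N(A)>32$, and for at most $H$ stages:
   - The root gathers $s_0$ uniform positives and $s_0$ uniform negatives, the latter drawn from $A$. Let $\hat P$ and $\hat N$ be their empirical distributions.
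   - Set $U=\emptyset$. While some $C\in\mathcal C$ has $(\hat P-8\hat N)((C\cap A)\setminus U)\ge\beta$, add $C\cap A$ to $U$.
   - Broadcast the chosen sets and replace $A$ by $U$.
3. Set $R_\mu=1_A$. The root gathers $2s$ batches and runs Rank with $\Lambda=32$.

**Theorem 4.1.** *Under Assumptions 1–2, Algorithm 1 returns $g$ with $\mathrm{AP}(g)\ge\mathrm{OPT}-\epsilon$ with probability at least $1-\delta$. It takes $O(\Delta H)$ rounds, sends $\tilde O(H^3D/\epsilon^2)$ items per link in total, and makes $\tilde O(H^2/\epsilon)$ oracle calls. Here $H=O(\log(\kappa/\epsilon))$.*

### 4.3 Two-Sweep Screening

To avoid revisiting devices, one could let each device build its own screen and then intersect them. Both the losses and the description lengths would then add up over the $K$ devices.

Algorithm 2 instead maintains one weighted vote over $\mathcal C$ and removes regions gradually. A point is removed after $L$ hits. Sampled positives that are hit increase the weight of the sets containing them, which protects those sets from further loss.

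Fix $\mu\in\mathcal M$ and define

$$\gamma=\zeta/5,\qquad I=\lceil\log_2(1/\gamma)\rceil,\qquad\Gamma=D+\ln(4/\delta_0),$$

$$L=\lceil128\Gamma/\gamma\rceil,\qquad\tau=\lceil3\ln(8LI/\delta_0)\rceil,\qquad Q=\mu N/64.$$

The state consists of weights $w(C)>0$ and hit counts $\ell:\mathcal A\to\{0,\dots,L\}$. Let

$$W=\sum_Cw(C),\qquad q(a)=\frac1W\sum_{C\ni a}w(C),\qquad A=\{\ell<L\}.$$

Partition $A$ into the *bands*

$$G_0=\{a\in A:q(a)\le\gamma\},\qquad G_i=\{a\in A:2^{i-1}\gamma<q(a)\le2^i\gamma\}\quad(1\le i\le I).$$

Let $X_1,\dots,X_L$ be independent Poisson samples with intensity $P/32$. We call their points *probes*. The state changes through two operations.

- **Strike$(G,z)$.** Increase $\ell$ by one on $G$. A probe $p\in X_j$ is *exposed* if $\ell(p)$ has just become $j$. For each exposed probe, double the weight of every set containing it. If a negative $z$ is supplied, halve the weight of every set containing $z$.
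- **Clear.** Repeat Strike$(G_0,\text{none})$, recomputing $G_0$ each time, until $L$ consecutive strikes expose no probe.

Clear terminates because there are finitely many probes. The weights are constant during its last $L$ strikes, so it ends with $G_0=\emptyset$.

**Algorithm 2**

*First sweep.* Compute $m$. Draw the probes for every $\mu$, and independently draw $2s$ positives for Rank.

*Second sweep.* Process all $\mu\in\mathcal M$ in parallel, with independent randomness.

1. Device 1 sets $w\equiv1$, $\ell\equiv0$ and $t=1$, and runs Clear.
2. Each device $k=1,\dots,K$ does the following in turn.
   - It adds its own part of the independent Poisson samples $Y_t,\dots,Y_L$ (intensity $\tau Q$), $Z_t,\dots,Z_L$ (intensity $Q$) and $E_1,\dots,E_{2s}$ (intensity $2\mu N$).
   - While some band $G_i$ with $i\ge1$ contains at least $2\tau$ collected points of $Y_t$, it takes the least such $i$. Let $z$ be the first collected point of $Z_t$ in $G_i$, or none if there is no such point. It records $(i,z)$, runs Strike$(G_i,z)$ and Clear, and increases $t$ by one. It aborts if $t>L$.
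   - It drops the used samples and all collected negatives outside $A$, keeps the record, and passes the token on.
3. Device $K$ sets $R_\mu=1-\ell/L$ and runs Rank with $\Lambda=256I$. The negatives of batch $u$ are the surviving points of $E_u$, pooled over $\mu$.

The state is never transmitted. Each device reconstructs it from the probes and the recorded pairs.

**Theorem 4.2.** *Under Assumptions 1–2, the following holds with probability at least $1-\delta$. After two sweeps, Algorithm 2 returns $g$ with*

$$\mathrm{AP}(g)\ge\mathrm{OPT}-\epsilon\ge\max_x\mathrm{AP}(h(x;\cdot))-\epsilon.$$

*Throughout, the token holds one counter of value at most $m$ and $\tilde O(D/\epsilon^2)$ examples with $\tilde O(1)$-bit tags. The hidden factors do not depend on $K$, $m$, $\kappa$ or the partition.*

**Remark 1.** Broadcasting the final token gives $g$ to all devices in $\Delta$ more rounds. On a ring, the total of $O(K)$ rounds is optimal up to a constant, since information must cross the ring. The accuracy affects only the message length.

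### 4.4 Necessity of Two Sweeps and of Ensembles

Let $H_2$ denote binary entropy. A protocol is *$\epsilon$-accurate* if, on every input, its output has AUPRC at least $\max_x\mathrm{AP}(h(x;\cdot))-\epsilon$ with probability at least $2/3$.

**Theorem 4.3.** *Let $K=2$, let $\kappa$ be a large integer, and let $h(x;a)=\langle x,a\rangle$ with $x\in\{\pm1\}^d$. For each statement below, there is a finite feature space on which the statement holds and on which $d$, $D$ and the bit length of an example are $O(\log\kappa)$.*

*(a) Every $1/6$-accurate one-sweep protocol sends $\Omega(\kappa)$ bits, whatever kind of scorer it returns.*

*(b) Fix $\epsilon\le1/32$. Every $\epsilon$-accurate protocol that returns a linear scorer, even one with arbitrary real weights, sends $\Omega_\epsilon(\kappa^{1-H_2(8\epsilon)})$ bits in any number of rounds.*

**Remark 2.** For fixed $\epsilon$, Algorithm 2 solves the hard instances with $\mathrm{polylog}\,\kappa$ bits, so both separations are exponential. Part (b) covers every method that ends in consensus on one parameter vector, including those of [7, 9, 19].

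## 5 Proofs

### 5.1 Proof of Theorem 4.1

We need three lemmas. The first two are also used for Theorem 4.2.

**Lemma 5.1.** *Given $(\mu,\Lambda)$-screens for all $\mu\in\mathcal M$, Rank produces $1\ge f_1\ge\dots\ge f_J\ge0$. With probability at least $1-\delta_0$, we have $V_j(f_j)\ge V_j^*-8\zeta$ for all $j$.*

*Proof.* Put $\bar\Lambda=2\Lambda|\mathcal M|$, so that $N(\rho)\le\bar\Lambda$. For $0\le f\le c_j$, we have $\hat V_j(f)\in[-B,1]$, and the estimate is unbiased before truncation. Truncation adds a nonnegative bias of at most

$$\mathbb E\big[|E|\,1\{|E|>B\}\big]=N(\rho)\Pr(|E|\ge B)\le\bar\Lambda e^{\bar\Lambda}2^{-B}\le\zeta.$$

Since $\lambda_j<2\mu_j$, every candidate $1_CR_{\mu_j}$ is at most $c_j$. By Hoeffding's inequality, all averages in Step 1 are within $\zeta$ of their means, except with probability $2\delta_0/3$. The screen property then gives

$$V_j(S_j)\ge\max_CV_j(1_CR_{\mu_j})-3\zeta\ge V_j^*-4\zeta.$$

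Now consider Step 2. Wherever $f_{j+1}^u>0$, we have $f_j^u=c_j\ge c_{j+1}\ge f_{j+1}^u$. This proves monotonicity. Moreover, pointwise,

$$\sum_{i\le j}v_if_i^u=\min\Big\{\sum_iv_iS_i,\ \sum_{i\le j}v_ic_i\Big\}\ge\sum_{i\le j}v_iS_i,$$

with equality at $j=J$. Since the prices increase, summation by parts gives $\sum_jv_j\lambda_jf_j^u\le\sum_jv_j\lambda_jS_j$. Hence $\sum_jv_jy_j^u\le0$ on every batch.

As $|y_j^u|\le B+1$, it follows that $\sum_jv_je^{\eta y_j^u}\le1+\eta^2(B+1)^2$. Multiplying over the batches yields, for every $j$,

$$\frac1s\sum_uy_j^u\le\frac{\ln J}{\eta s}+\eta(B+1)^2\le2\zeta.$$

The function $f_j^u$ depends only on earlier batches. The conditional mean of $y_j^u$ is therefore at least $V_j(S_j)-V_j(f_j^u)-\zeta$. By the Azuma–Hoeffding inequality, these conditional means average at most $3\zeta$ for every $j$, except with probability $\delta_0/3$. Thus $V_j(f_j)\ge V_j(S_j)-4\zeta$. ∎

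**Lemma 5.2.** *Suppose the conclusion of Lemma 5.1 holds. Then every threshold $t$ with recall $r=P(f_t)>0$ satisfies*

$$\mathrm{prec}(f_t)\ge\Pi(r+\xi)-\frac{\xi}{r+\xi}.\tag{5.1}$$

*Consequently, $\mathrm{AP}(g)\ge\mathrm{OPT}-\epsilon$.*

*Proof.* We may assume that $\Pi(r+\xi)>0$. Let $C$ attain it, so that $r+\xi\le P(C)\le1$.

Suppose that $t\in[j,j+1]$ with $1\le j<J$. A maximizer $C'$ of $V_j$ has $\lambda_jN(C')\le1$, so $V_{j+1}^*\ge V_j^*-\zeta$. Hence $V_j(f_{j+1})\ge V_{j+1}(f_{j+1})\ge V_j^*-\xi$. With $\theta=(r+\xi)/P(C)\le1$, linearity gives

$$V_j(f_t)\ge V_j^*-\xi\ge\theta V_j(C)-\xi=r-\lambda_j\theta N(C).$$

Thus $N(f_t)\le\theta N(C)$, and so $\mathrm{prec}(f_t)\ge\frac r{r+\xi}\mathrm{prec}(C)$. This implies (5.1).

If $t\ge J$, then $f_t$ is $f_J$ times a number in $[0,1]$, so $V_J(f_t)\ge-8\zeta$. Therefore $N(f_t)\le\zeta(r+8\zeta)\le\xi$, and $\mathrm{prec}(f_t)\ge r/(r+\xi)$.

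If $t\le1$, then $P(C)-\zeta^2N(C)\le V_1(f_1)+8\zeta\le r+8\zeta$. This forces $N(C)\ge1/\zeta$. Hence $\mathrm{prec}(C)\le\zeta$, and the right side of (5.1) is negative.

The scores of $g$ have no atoms, so $P(f_T)$ is uniform by (3.1). Integrating (5.1) over $0<r<1-\xi$ gives

$$\mathrm{AP}(g)\ge\mathrm{OPT}-\xi-\xi\ln(1/\xi)=\mathrm{OPT}-\epsilon.\qquad∎$$

**Remark 3.** Drawing one independent score per example gives an ordinary ranking whose expected average precision is at least $\mathrm{AP}(g)-2/\sqrt m$. To see this, condition on a positive having score $t$, and put $r=P(f_t)$. The number $X$ of positives scoring at least $t$ has mean at least $mr$ and variance at most $mr$. By Jensen's inequality in the number of negatives, the expected precision is at least

$$\mathbb E\frac{X}{X+mN(f_t)}\ge\mathrm{prec}(f_t)-\frac{\mathbb E(mr-X)_+}{mr}\ge\mathrm{prec}(f_t)-\frac1{\sqrt{mr}}.$$

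Integrating over $r$ proves the claim.

**Lemma 5.3.** *For each $\mu$, Algorithm 1 builds a $(\mu,32)$-screen with probability at least $1-\delta_0$.*

*Proof.* Condition on the start of a stage, and let $N_A=N(\cdot\cap A)/N(A)$. The pieces added to $U$ are disjoint, and each has $\hat P-8\hat N\ge\beta$. So there are at most $1/\beta$ of them, and $\hat N(U)\le1/8$.

All possible sets $U$ and $(C\cap A)\setminus U$ therefore lie in a fixed family of size at most $2e^{D(1+1/\beta)}$. For a set with probability $\pi$ and empirical frequency $\hat\pi$, Chernoff's bound shows that each of

$$\pi\le2\hat\pi+\beta,\qquad\hat\pi\le2\pi+\beta$$

fails with probability at most $e^{-s_0\beta/8}$. Except with probability $\delta_0/H$, both hold on the whole family, for both $P$ and $N_A$.

On this event, $N_A(U)\le1/4+\beta\le1/2$. Since $\mu\kappa\le2^H$, at most $H$ stages are needed to reach $\mu N(A)\le32$. For $F=(C\cap A)\setminus U$, the stopping rule for $U$ gives

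$$P(F)\le16\hat N(F)+3\beta\le32N_A(F)+19\beta\le\mu N(F)+19\beta.$$

Over all stages, the sets $F$ partition the removed part of $C$. Summing gives $V_\mu(1_C(1-R_\mu))\le19\beta H=\zeta$. ∎

*Proof of Theorem 4.1.* The accuracy follows from Lemmas 5.1–5.3 and a union bound. Each stage takes $O(\Delta)$ rounds. For each $\mu$, it sends $O(s_0)=\tilde O(H^2D/\epsilon^2)$ items per link and makes at most $1+1/\beta$ oracle calls. Rank adds $J$ calls and $O(sB)$ items per link, since an oversized batch can be replaced by a flag in transit. ∎

### 5.2 Proof of Theorem 4.2

Fix $\mu$, and let $Q_k$ be the part of $Q$ on devices $1,\dots,k$. Call a strike *triggered* if it is not part of Clear. *Epoch $t$* begins when the $t$-th call to Clear ends. It lasts until the next triggered strike, or until the sweep ends. The bands are constant within an epoch. Since $A$ only shrinks, dropping points outside $A$ never affects a later decision.

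We reveal the randomness in the following order.

- All of $Y_t$ is revealed at the start of epoch $t$.
- $Z_t$ is revealed during the $t$-th triggered strike.
- The multiplicity of a positive $p$ in $X_j$ is revealed when $\ell(p)$ reaches $j$.

The band and the device of each strike are determined by what was revealed before it. Unrevealed variables keep their independent Poisson laws.

We use two standard tail bounds for a Poisson variable $X$:

$$\mathbb EX\le\sigma\ \Rightarrow\ \Pr(X\ge2\sigma)\le e^{-\sigma/3},\qquad\mathbb EX\ge4\sigma\ \Rightarrow\ \Pr(X<2\sigma)\le e^{-\sigma/2}.\tag{5.2}$$

We also use Ville's inequality: a nonnegative supermartingale starting at $M_0$ ever exceeds $y$ with probability at most $M_0/y$.

**Lemma 5.4.** *With probability at least $1-\delta_0/4$, the following holds for all epochs $t$, all $i\ge1$ and all $k$. If devices $1,\dots,k$ contribute at least $2\tau$ points to $Y_t\cap G_i$, then $Q_k(G_i)\ge1$. Otherwise $Q_k(G_i)\le4$.*

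*Proof.* Fix $t$ and $i$, and condition on the past before $Y_t$ is revealed. The count is Poisson with mean $\tau Q_k(G_i)$ and is nondecreasing in $k$. It therefore suffices to check the largest $k$ with $Q_k(G_i)<1$ and the smallest $k$ with $Q_k(G_i)>4$. By (5.2), the total failure probability is at most $2LIe^{-\tau/3}\le\delta_0/4$. ∎

Whenever device $k$ finishes its turn, $G_0$ is empty and no band triggers a strike. On the event of Lemma 5.4, we then have

$$Q_k(A)\le4I.\tag{5.3}$$

**Lemma 5.5.** *With probability at least $1-3\delta_0/4$, the event of Lemma 5.4 holds, the algorithm does not abort, and $R_\mu$ is a $(\mu,256I)$-screen.*

*Proof.* For the analysis, stop the process just before any triggered strike with $Q_k(G_i)<1$. On the event of Lemma 5.4, this never happens.

Condition on the past before a strike on a band $G$. The number of exposed probes in $C$ is Poisson with mean $x_C=P(C\cap G)/32$, and it is independent of $z$. Define $\nu(C)=\Pr(z\text{ exists and lies in }C)$. The measure $\nu$ is supported on $G$ and satisfies $\nu(C)\le Q(C\cap G)$. Within Clear, $\nu=0$. For a triggered strike, $\nu(G)=1-e^{-Q_k(G)}\ge1/2$.

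Write $w'$ for the new weights. The Poisson generating function gives

$$\mathbb E\frac{w'(C)}{w(C)}=e^{x_C}\Big(1-\frac{\nu(C)}2\Big)\le1+2x_C-\frac{\nu(C)}2,\tag{5.4}$$

$$\mathbb E\frac{w(C)}{w'(C)}=e^{-x_C/2}\big(1+\nu(C)\big)\le\exp\Big(-\frac{V_\mu(C\cap G)}{64}\Big).\tag{5.5}$$

*There are few triggered strikes.* Averaging (5.4) with weights $w(C)/W$ gives

$$\mathbb E\,[W'/W]\le1+P(q1_G)/16-\nu(q)/2.$$

Within Clear, this is at most $1+\gamma P(G)/16$. In a triggered strike, $u<q\le2u$ on $G$ for some $u\ge\gamma$. The bound is then at most $1+u/8-u/4\le1-\gamma/8$.

Let $n$ count the triggered strikes so far. Each strike increases $P(\ell)$ by $P(G)$, so

$$W\exp\big(\gamma n/8-\gamma P(\ell)/16\big)$$

is a nonnegative supermartingale. It starts at $|\mathcal C|\le e^D$, so it stays at most $e^\Gamma$, except with probability $\delta_0/4$. Since $P(\ell)\le L$, at all times

$$\ln W+\gamma n/8\le\Gamma+\gamma L/16.\tag{5.6}$$

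The empty set always has weight $1$, so $\ln W\ge0$. Hence $n\le8\Gamma/\gamma+L/2<L$, and the algorithm does not abort.

*Every classifier loses little.* By (5.5), the process $\exp(V_\mu(\ell1_C)/64)/w(C)$ is a nonnegative supermartingale starting at $1$. Except with probability $|\mathcal C|e^{-\Gamma}\le\delta_0/4$, it stays at most $e^\Gamma$ for every $C$. Together with $w(C)\le W$ and (5.6), this gives

$$V_\mu(\ell1_C)/64\le2\Gamma+\gamma L/16.$$

Since $1-R_\mu=\ell/L$, we obtain

$$V_\mu\big(1_C(1-R_\mu)\big)\le128\Gamma/L+4\gamma\le5\gamma=\zeta.$$

Finally, (5.3) with $k=K$ gives $\mu N(A)\le256I$. ∎

**Lemma 5.6.** *Let $\sigma=4I(L\tau+L+256s)$. On the event of Lemma 5.4, and outside a further event of probability $\delta_0/4$, the token always holds $O(\sigma)$ examples for the price $\mu$.*

*Proof.* Fix an epoch $t$ in which some device finishes its turn, and let $k$ be the last such device. The set $A$ is constant in this epoch, so the token is largest when it leaves device $k$.

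Both $A$ and $k$ are determined once $Y_t$ is revealed. The samples $Y_{t+1},\dots,Y_L$, $Z_t,\dots,Z_L$ and $E_1,\dots,E_{2s}$ are then still unrevealed. Their total number of retained points is conditionally Poisson, with mean at most $\sigma$ whenever (5.3) holds. The total number of probes is also Poisson with mean at most $\sigma$.

By (5.2), all these counts are below $2\sigma$, except with probability $(L+1)e^{-\sigma/3}\le\delta_0/4$. The token also holds fewer than $2\tau I$ points of $Y_t$ and at most $L$ recorded pairs. ∎

*Proof of Theorem 4.2.* By Lemmas 5.5 and 5.6, all screens are valid and all size bounds hold, except with probability $|\mathcal M|\delta_0$.

The samples $E_u$ and the $2s$ reserved positives do not influence the screens. Conditionally on the screens, the surviving points of $E_u$, pooled over $\mu$, form a Poisson sample with intensity $\sum_\mu2\mu1_{A_\mu}N=\rho N$. So Rank receives independent batches with the required law. Lemmas 5.1 and 5.2 give the accuracy, with additional failure probability $\delta_0$.

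The quantities $|\mathcal M|$, $I$, $\tau$ and $B$ are $\tilde O(1)$, while $L=\tilde O(D/\epsilon)$ and $s=\tilde O(D/\epsilon^2)$. The token therefore holds $O(|\mathcal M|\sigma)=\tilde O(D/\epsilon^2)$ examples. A tag only needs to identify the price and the sample or record entry. ∎

### 5.3 Proof of Theorem 4.3

We use two classical lower bounds for randomized protocols with success probability $2/3$.

- **Index** [13]. Alice holds $z\in\{0,1\}^k$ and Bob holds $i\le k$. If Bob must output $z_i$ after one message from Alice, that message needs $\Omega(k)$ bits.
- **Disjointness** [11]. Deciding whether two parties' subsets of a $k$-element set intersect needs $\Omega(k)$ bits, in any number of rounds.

In both constructions, the feature space has $2^{O(d)}$ points and each model takes $O(d)$ values on it. Hence $D=O(d)$.

*Proof of (a).* Let $k=\lfloor\kappa/120\rfloor$ and $d=\lceil\log_2(2k)\rceil$. Choose distinct points $a_{j,b}\in\{\pm1\}^d$ for $j\le k$ and $b\in\{0,1\}$. Bob holds $m/2$ positives at each of $a_{i,0}$ and $a_{i,1}$, for any fixed even $m$. Alice holds $120m$ negatives at each $a_{j,z_j}$. She adds negatives at the origin to reach $\kappa m$ in total.

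The model $x=a_{i,1-z_i}$ ranks half of the positives above all other examples, so its AUPRC is at least $1/2$. A successful output $g$ therefore has $\mathrm{AP}(g)\ge1/3$.

Put $F_b(t)=f_t(a_{i,b})$ and $r=(F_0+F_1)/2$. Bob can compute

$$\alpha_b=\mathbb E\,\frac{r(T)}{r(T)+120F_b(T)},\qquad b\in\{0,1\}.$$

Since $N(f_t)\ge120F_{z_i}(t)$, we have $\alpha_{z_i}\ge\mathrm{AP}(g)$.

If $r(T)>0.6$, both $F_b(T)$ exceed $0.2$, and the two ratios sum to at most $2/25$. In any case, one $F_b(T)$ is at least $r(T)$, so the ratios sum to at most $1+1/121$. By (3.1),

$$\alpha_0+\alpha_1\le0.6\cdot\tfrac{122}{121}+0.4\cdot\tfrac2{25}<\tfrac23.$$

On success, $z_i$ is thus the only $b$ with $\alpha_b\ge1/3$. The protocol solves Index, so it sends $\Omega(k)=\Omega(\kappa)$ bits. ∎

*Proof of (b).* Put $\theta=4\epsilon$, $M=\lceil10/\theta\rceil$ and $d=\lfloor\log_2(\kappa/(2M))\rfloor$. A greedy packing gives a code $\mathcal K\subset\{\pm1\}^d$ with pairwise Hamming distances above $2\theta d$ and

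$$|\mathcal K|\ge2^{(1-H_2(2\theta))d}=\Omega_\epsilon\big(\kappa^{1-H_2(8\epsilon)}\big).$$

For each $u\in\{\pm1\}^d$, fix a nearest codeword $c(u)$. Every point within distance $\theta d$ of a codeword is assigned to that codeword.

Let Alice and Bob hold $X,Y\subseteq\mathcal K$. Alice stores the $m=2d$ positives $\pm e_1,\dots,\pm e_d$. She also stores $Mm$ negatives at $(1+\theta)u/d$ for each $u$ with $c(u)\notin X$. Bob stores negatives in the same way for $Y$. Each adds negatives at the origin to reach $\kappa m/2$.

Suppose that $c\in X\cap Y$. The model $x=c$ gives score $1$ to half of the positives. Every nonzero negative comes from some $u$ at distance more than $\theta d$ from $c$, so its score is below $(1+\theta)(1-2\theta)<1$. The best AUPRC is therefore at least $1/2$.

Now take any $x\in\mathbb R^d$, and let $u=\mathrm{sign}(x)$, with $\mathrm{sign}(0)=1$. Suppose that $c(u)\notin X\cap Y$. Then at least $Mm$ negatives have score $(1+\theta)\|x\|_1/d$. At most $d/(1+\theta)$ positives score strictly higher, and every other positive has precision at most $1/(1+M)$. Hence

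$$\mathrm{AP}(\langle x,\cdot\rangle)\le\frac1{2(1+\theta)}+\frac\theta{10}\le\frac12-0.3\,\theta<\frac12-\epsilon.$$

So when $X\cap Y\ne\emptyset$, every successful output satisfies $c(\mathrm{sign}(x))\in X\cap Y$. The parties can test this condition with $d+2$ further bits, and it never holds for disjoint sets. The protocol thus solves Disjointness on $\mathcal K$ and sends $\Omega(|\mathcal K|)$ bits. ∎

## 6 Conclusion

Two sweeps with $\tilde O(D/\epsilon^2)$ examples bring the exact pooled AUPRC within $\epsilon$ of its global optimum, for any imbalance and any partition of the data. With one sweep, or with a single output model, the cost becomes polynomial in the imbalance ratio.

These are results about communication. Both methods transmit examples, and they save communication only when the data is much larger than $D/\epsilon^2$. Algorithm 2 also enumerates $\mathcal C$, so its running time can be exponential in $D$. We leave open whether its guarantee can be achieved efficiently with a classification oracle, and whether the dependence $D/\epsilon^2$ is optimal.
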